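# A Sharp Lower Bound for the Burn-in of Nearest Neighbour Moving Target Monte Carlo with Gaussian Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving Target Monte Carlo (MTMC) runs the Metropolis-Hastings test on an approximation of the target $p$ and evaluates $p$ only at accepted candidates. We determine the price of this rule in high dimension, for the nearest neighbour approximation and Gaussian random walk proposals with a fixed step size $h$. Let $p$ be any positive density on $\mathbb R^d$ giving mass at least $1/2$ to a ball of radius $e^{o(d)}h$. As $d\to\infty$, from any starting point and with high probability, the chain is outside this ball after $e^{o(d)}$ iterations and stays outside for $(5/4)^{(1/2-o(1))d^2}$ evaluations. The constant is optimal. For a class of radial log-concave targets with exponential tails and bounded log-slope in units of $h$, the ergodic averages of a chain started within $(5/4)^{d/2}h$ of the mode are accurate after $(5/4)^{(1/2+o(1))d^2}$ iterations.

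## 1 Introduction

Suppose that we wish to sample from a density $p$ on $\mathbb R^d$, where $d$ is large and each evaluation of $p$ is expensive. Metropolis-Hastings (MH) pays for one evaluation per candidate, accepted or not. Ying, Mao and Mosegaard [1] proposed to make the decision with an approximation $a_n$ instead, and to evaluate $p$ and refine $a_n$ only after an acceptance. Their worked example is nearest neighbour interpolation. Their rate of convergence has two terms, the mixing error of a frozen kernel and the distance from $a_n$ to $p$. The second term is not estimated, so the dependence on the dimension is left open.

One might expect the cost to be that of interpolation. For the standard Gaussian, a grid of $e^{O(d\log d)}$ points gives an accurate nearest neighbour approximation on a ball carrying almost all the mass. In this paper we show that, with Gaussian random walk proposals of fixed step size $h$, the cost is much higher. If a ball of radius $e^{o(d)}h$ carries half the mass of a positive density $p$, the burn-in time $N^*$ of the ergodic averages satisfies
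$$\log N^*\ \ge\ \Big(\tfrac12\log\tfrac54-o(1)\Big)d^2 .$$
The same bound holds for the number of evaluations. It applies to the standard Gaussian with $h$ of order $d^{-1/2}$, where MH has a spectral gap of order $1/d$ [7], even if the chain starts from an exact sample.

We also prove a matching upper bound, $\log N^*=\frac{d^2}{2}\log\frac54+O(d^{11/6})$, for the radial log-concave targets of Definition 4.1 and starting points within $(5/4)^{d/2}h$ of the mode. This class contains $p\propto e^{-|x|}$ with constant $h$, and an exponentially small perturbation of the Gaussian with $h$ of order $d^{-1/2}$.

The closest earlier work concerns local approximation MCMC; see [2] for a survey that includes MTMC. Conrad et al. [3] proved ergodicity under tail conditions. Davis et al. [4] proved a mean squared error of order $(\log N)^3/N$ in fixed dimension for a tail-corrected algorithm, and pointed out that a non-integrable approximation can let a chain wander away. The lower bounds of Brown and Rosenthal [5] for adaptive MCMC come from the tails of the target. Those of Bandeira et al. [6] for unimodal posteriors come from a cold start. We know of no earlier bound, upper or lower, on the dimension dependence of MTMC.

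Section 2 describes the method and explains the number $5/4$. In Subsection 3.1 we couple the chain with a free random walk, and Subsection 3.2 deduces the lower bound. Subsection 4.1 shows that a radial target pulls the chain inwards whatever its history. Subsection 4.2 compares the chain with MH and gives the upper bound. Section 5 discusses what remains open.

## 2 Moving Target Monte Carlo (MTMC)

### 2.1 Description of the method

Let $p>0$ be a probability density on $\mathbb R^d$, and fix $h>0$ and $X_0=x_0$. Write $\mathcal S_n=\{X_0,\dots,X_n\}$. Let $\nu_n(y)$ be the point of $\mathcal S_n$ nearest to $y$, with ties going to the earliest point. The approximation of [1, Section 3.2] is $a_n(y)=p(\nu_n(y))$, up to a constant that cancels. One iteration has three parts:

1. Propose $Y_{n+1}=X_n+h\xi_{n+1}$, where $\xi_{n+1}$ is a fresh standard Gaussian vector.
2. Using a fresh uniform variable, accept with probability $\alpha_n(Y_{n+1})$, where $\alpha_n(y)=\min\{1,a_n(y)/p(X_n)\}$.
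3. On acceptance, set $X_{n+1}=Y_{n+1}$ and evaluate $p$ there. Otherwise set $X_{n+1}=X_n$.

**Definition 2.1.** The error after $N$ iterations is
$$\operatorname{err}(N)=\sup_{f}\ \mathbf E\,\Big|\frac1N\sum_{n<N}f(X_n)-\int fp\,\Big|,$$
where the supremum is over measurable $f:\mathbb R^d\to[0,1]$. The *burn-in time* $N^*\le\infty$ is the least integer such that $\operatorname{err}(N)\le1/4$ for all $N\ge N^*$.

*Notation.* Throughout,
$$R=(5/4)^{d/2}=e^{(0.1115\ldots)d}.$$
The history up to time $n$ is $\mathcal G_n$, and $\|\cdot\|$ is the total variation distance. The letter $\xi$ denotes a standard Gaussian vector, with density $\varphi$. All statements are for sufficiently large $d$; in Sections 2 and 3 the threshold is absolute. In lemmas, propositions and proofs we rescale space so that $h=1$.

A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. We use this fact and the standard Gaussian formulas
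$$Prob(|\xi-z|\le r)\le r^d,\qquad Prob(|\xi|>\sqrt d+t)\le e^{-t^2/2},\tag{2.1}$$
$$\mathbf E\,e^{-|\sqrt k\,\xi-z|^2/8}=(1+k/4)^{-d/2}e^{-|z|^2/(8+2k)}.\tag{2.2}$$

### 2.2 Example: The First Iterations

A candidate in the Voronoi cell of the current state is always accepted. If an earlier state lies at displacement $v$, the candidate is closer to it with probability
$$Prob(\xi\cdot v\ge|v|^2/2)\le e^{-|v|^2/8}.\tag{2.3}$$
Until its first rejection the chain is a free random walk. Applying (2.2) and (2.3) to that walk gives
$$Prob(\text{one of the first $m$ candidates is rejected})\le m\sum_{k\ge1}(1+k/4)^{-d/2}\le 2m/R.\tag{2.4}$$
For $d=100$, the first thousand candidates are all accepted with probability above $0.97$, whatever the target.

This suggests the following picture. The target acts about once in $R$ steps, so it produces a drift of about $1/R$. The chain then spreads over a ball of radius about $R$, and it takes about $R^d$ steps to fill that ball. For the lower bound we must exclude that the chain builds a dense cluster sooner and becomes trapped in it. For the upper bound we must exclude that old points cancel the drift.

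## 3 Proof of the Lower Bound

### 3.1 Coupling with the Free Walk

We prove two implications. While the evaluated points are sparse, the chain stays close to a free walk. While it stays close to a free walk, it rarely returns anywhere. Bootstraps of this kind are used for other self-interacting walks, notably by Elboim and Sly [8].

Let $Z_0=x_0,Z_1,\dots$ be the successive distinct states, and let $\mathcal F_j$ be the history up to the $j$-th acceptance. Let $\omega_{j+1}$ be the first increment proposed from $Z_j$. It is standard Gaussian and independent of $\mathcal F_j$. Put $S_j=\omega_1+\dots+\omega_j$.

Call step $j+1$ *exceptional* if $Z_j+\omega_{j+1}$ lies outside the Voronoi cell of $Z_j$ among $Z_0,\dots,Z_j$. For any other step, $Z_{j+1}-Z_j=\omega_{j+1}$. Let $q_j<1$ be the probability, given $\mathcal F_j$, that step $j+1$ is exceptional. Then
$$q_j\le\sum_{i<j}e^{-|Z_j-Z_i|^2/8},\qquad Prob(Z_{j+1}-Z_j\in\cdot\mid\mathcal F_j)\le\frac{Prob(\xi\in\cdot)}{1-q_j}.\tag{3.1}$$

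Let $M=d^{18}$, and let $B$ be the largest power of $2$ not exceeding $R/(9M)$. Define the stopping time
$$\tau=\inf\Big\{j:\ \sup_x\sum_{i\le j}e^{-|x-Z_i|^2/16}>M\Big\}.$$
Let $\sigma$ be the first $j$ such that, for some $i<j$, one of the following fails:
$$|S_j-S_i|\le3d\sqrt{j-i},\qquad |Z_j-Z_i-(S_j-S_i)|\le d^5\Big(1+\frac{j-i}B\Big).\tag{3.2}$$

**Lemma 3.1.** $Prob\big(\sigma\le\min(\tau,R^d)\big)\le e^{-d^2/2}$.

*Proof.* Put $s=d^{1/4}$, $t_0=1$ and $t_j=\min\{1,\min_{i<j}|Z_j-Z_i|/s\}$.

**Claim.** On $\{j<\tau\}$, for $0<u\le1$,
$$1-q_j\ge t_j^d/2,\qquad Prob(t_{j+1}<u\mid\mathcal F_j)\le e^{-4d}(u/t_j)^d.\tag{3.3}$$

Write $v_i=Z_i-Z_j$. For $i<j$ we have $|v_i|/t_j\ge\max(s,|v_i|)$. Hence $Z_j+t_j\xi$ leaves the cell of $Z_j$ with probability at most
$$\sum_{i<j}e^{-|v_i|^2/(8t_j^2)}\le Me^{-s^2/16}\le\tfrac12 .$$
The density of $\xi$ is at least $t_j^d$ times that of $t_j\xi$, which gives the first inequality. Next, $|v+w|^2\ge|v|^2/2-|w|^2$, so
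$$\sum_{i\le j}Prob(|\xi-v_i|<us)\le\Big(\frac{eu^2s^2}d\Big)^{d/2}e^{s^2/2}\sum_{i\le j}e^{-|v_i|^2/4}\le\tfrac12e^{-4d}u^d .$$
Together with (3.1), this proves the claim.

Let $W_j=t_j^{-d/2}\mathbf 1\{t_j<1\}$. On $\{j<\tau\}$, (3.3) gives $Prob(W_{j+1}>w\mid\mathcal F_j)\le\min(1,e^{-4d}t_j^{-d}w^{-2})$ for all $w>0$. Integrating,
$$\mathbf E(W_{j+1}\mid\mathcal F_j)\le e^{-d}\max(1,W_j)\quad\text{on }\{j<\tau\}.\tag{3.4}$$
By induction, $\mathbf E(W_j;\,j\le\tau)\le1$.

Call an index $i$ *marked* if $i<\tau$, $t_i=1$, and either $t_{i+1}<1$ or step $i+2$ is exceptional. This event lies in $\mathcal F_{i+2}$. On $\{i<\tau,\,t_i=1\}$, (3.1), (3.3) and (2.2) give
$$\mathbf E(q_{i+1}\mid\mathcal F_i)\le\frac2R\sum_{l\le i}e^{-|Z_l-Z_i|^2/10}\le \frac{2M}R .$$
Thus $i$ is marked with conditional probability at most $3M/R$.

For each $j$, each of the following events has probability at most $2e^{-d^2}$.

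1. *$j+d\le\tau$, $t_j=1$ and $t_{j+1},\dots,t_{j+d}<1$.* Apply (3.4) $d$ times, using that $W_l\ge1$ when $t_l<1$.
2. *$j<\tau$ and $|Z_{j+1}-Z_j|>3d$.* By Markov's inequality we may assume $W_j\le e^{d^2}$. Then $1/(1-q_j)\le2e^{2d^2}$, while $Prob(|\xi|>3d)\le e^{-4d^2}$.
3. *At least $2d^2$ of the indices $j,\dots,j+B-1$ are marked.* Then $d^2$ marked indices have the same parity. Successive conditioning and a union bound give probability at most $(3MB/R)^{d^2}\le3^{-d^2}$.

Also, the first inequality in (3.2) fails for a given pair with probability at most $e^{-4d^2}$. Since $R^d\le e^{d^2/8}$, with probability at least $1-e^{-d^2/2}$ none of these events occurs for any $j\le R^d$. Assume this.

Let step $l\le\min(\tau,R^d)$ be exceptional. Then $l\ge2$, as $q_0=0$. The largest index $a\le l-2$ with $t_a=1$ is marked, and $l\le a+d+1$ because event 1 is excluded. So each marked index accounts for at most $d$ exceptional steps. For $i<j\le\min(\tau,R^d)$, there are therefore at most $2d^3(2+(j-i)/B)$ exceptional steps in $(i,j]$. Each changes $Z-S$ by at most $6d$. The second inequality in (3.2) follows. $\square$

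The next lemma uses (3.2) on about $\log d$ time scales. A single scale would give only half of the exponent.

**Lemma 3.2.** Let $1\le r\le R^{1/4}$ and $T(r)=(R/r)^de^{-11d\log^2d}$. For every $i$ and every $\mathcal F_i$-measurable point $z$,
$$Prob\big(\exists j:\ i+d^{14}r^2\le j\le T(r),\ j<\sigma,\ |Z_j-z|\le r\ \big|\ \mathcal F_i\big)\le e^{-d}.$$

*Proof.* Let $m=\lceil d^{14}r^2\rceil\le B$ and $j\ge i+m$. If $j<\sigma$ and $|Z_j-z|\le r$, then
$$|Z_{j-m}+S_j-S_{j-m}-z|\le r+2d^5\le d^6r .$$
By (2.1), this has probability at most $d^{-d}$ given $\mathcal F_{j-m}$. So the indices $j<i+B^2$ contribute at most $R^2d^{-d}$.

Now let $j\ge i+B^2$, and write $B=2^b$. Put $b_0=b$ and $b_{k+1}=\lceil b_k/2\rceil$, stopping at the first $J$ with $b_J=1$. Then $J\le\log_2d$. The scales $m_k=4^{b-b_k}$ satisfy
$$m_0=1,\qquad m_J=B^2/4,\qquad 4m_k\le m_{k+1}\le B\sqrt{m_k}.$$
Suppose that $j<\sigma$ and $|Z_j-z'|\le1$, where $z'$ is $\mathcal F_i$-measurable. By (3.2), $|Z_{j-m_k}-z'|\le3d^5\sqrt{m_k}$. A second use of (3.2) gives, for each $k<J$,
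$$|Z_{j-m_{k+1}}+S_{j-m_k}-S_{j-m_{k+1}}-z'|\le5d^5\sqrt{m_k}.$$
This event lies in $\mathcal F_{j-m_k}$. By (2.1), its probability given $\mathcal F_{j-m_{k+1}}$ is at most $(d^6\sqrt{m_k/m_{k+1}})^d$. The product over $k$ telescopes to $(2d^{6J}/B)^d$.

The ball of radius $r$ about $z$ is covered by at most $(3r)^d$ unit balls. Hence each such $j$ contributes at most
$$(6rd^{6J}/B)^d\le(r/R)^de^{10d\log^2d}.$$
The total is at most $R^2d^{-d}+e^{-d\log^2d}\le e^{-d}$. $\square$

### 3.2 The Proof

A dense cluster requires many returns to one place, and Lemma 3.2 makes each return unlikely. This closes the bootstrap.

**Theorem 3.3.** Let $p$ be any positive density on $\mathbb R^d$, let $h>0$, and let $x_0,z\in\mathbb R^d$. For $1\le r\le R^{1/4}$ put
$$T=(5/4)^{d^2/2}\,r^{-d}\,e^{-12d\log^2d}.$$
With probability at least $1-R^{-1/3}$, the MTMC chain of Subsection 2.1 satisfies $|X_n-z|>rh$ at every time $n\ge d^{14}r^2$ by which at most $T$ candidates have been accepted.

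*Proof.* Note that $T\le\min(T(r),T(8d))$. Suppose that $\tau\le T$ and $\tau<\sigma$. In the sum defining $\tau$, the points farther than $4d$ from $x$ contribute at most $(T+1)e^{-d^2}\le1$. So some ball of radius $4d$ contains more than $M-1$ of the points $Z_0,\dots,Z_\tau$. Let $Z_i$ be the first of them.

Put $j_0=i$, and let $j_{l+1}$ be the first $j\ge j_l+64d^{16}$ with $|Z_j-Z_i|\le8d$. Since $M-1>64d^{17}$, we have $j_d\le\tau$.

For a fixed $i$, apply Lemma 3.2 with radius $8d$ at the stopping times $j_0,\dots,j_{d-1}$. This gives $Prob(j_d\le T,\ j_d<\sigma)\le e^{-d^2}$. Summing over $i$ and adding the bound of Lemma 3.1,
$$Prob(\sigma\le T)\le(T+1)e^{-d^2}+e^{-d^2/2}\le2e^{-d^2/2}.$$

Now use Lemma 3.2 with $i=0$ and radius $r$, and (2.4) with $m=\lceil d^{14}r^2\rceil$. Outside an event of probability
$$2e^{-d^2/2}+e^{-d}+2m/R\le R^{-1/3},$$
the first $m$ candidates are accepted and $|Z_j-z|>r$ for all $m\le j\le T$. The theorem follows. $\square$

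**Corollary 3.4.** In Theorem 3.3, suppose that the ball of radius $rh$ about $z$ has $p$-mass $\beta$. Then
$$\|\mathcal L(X_n)-p\|\ge\beta-R^{-1/3}\qquad\text{for all } d^{14}r^2\le n\le T .$$
If $\beta\ge1/2$, then $N^*\ge T$.

*Proof.* Test with the indicator of the ball. For the second statement, take $N=\lfloor T\rfloor$ in Definition 2.1. $\square$

For the standard Gaussian and any $h\ge e^{-o(d)}$, we may take $r=\max(1,2\sqrt d/h)$. Then $\beta\ge1-e^{-d/2}$ and $T=(5/4)^{(1/2-o(1))d^2}$.

*Remark.* On $\mathbb R^d$ the approximation $a_n$ is not integrable, but this is not the cause of the bound. On $\{\sigma>T\}$, (3.2) keeps every $Z_j$ with $j\le T$ within $R^dh$ of $x_0$. So Theorem 3.3 also holds if candidates outside this compact ball are rejected, and on that ball each $a_n$ can be normalised as in [1].

## 4 Rate of Convergence for Radial Targets

We now show that the constant in Theorem 3.3 cannot be improved.

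**Definition 4.1.** Fix $G\ge1$. The pair $(p,h)$ is *$G$-radial* if $p(x)\propto e^{-U(|x|/h)}$, where $U:[0,\infty)\to\mathbb R$ is convex, nondecreasing and $G$-Lipschitz, $U(0)=0$, and $U$ has slope at least $1/G$ on $[Gd,\infty)$.

One example is $p\propto e^{-|x|}$ with constant $h$. For another, take $h=\ell/\sqrt d$ with constant $\ell$, and continue the Gaussian potential $|x|^2/2$ linearly beyond radius $2\sqrt d$. This pair has $G=2\max(\ell,1/\ell)$, and its target is exponentially close to the standard Gaussian in total variation.

In this section $(p,h)$ is $G$-radial. The positive constants $c,C$, which may change from line to line, and the threshold for $d$ depend only on $G$. Since $|\nu_n(y)-X_n|\le2|y-X_n|$, we have
$$\alpha_n(y)\ge e^{-2G|y-X_n|}.\tag{4.1}$$
We fix three parameters:
$$K=d^{5/12},\qquad k=\lceil d^{1/3}\rceil,\qquad L=\lfloor50d/K\rfloor+1 .$$
They are chosen so that $K^2$, $k\sqrt d$ and $L^2/k$ are all $O(d^{5/6})$.

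### 4.1 Monotonicity and Drift

The starting point is that $a_n$ is nonincreasing along rays from the origin, wherever the evaluated points lie. Indeed, let $\theta$ be a unit vector and $0<t<t'$. Let $z,z'$ be nearest points of a finite set to $t\theta,t'\theta$. Then
$$\frac{|z|^2-|z'|^2}{t}\le2\theta\cdot(z-z')\le\frac{|z|^2-|z'|^2}{t'},\qquad\text{so}\qquad|z|\le|z'|.\tag{4.2}$$

**Lemma 4.2.** Let $\alpha:\mathbb R^d\to[0,1]$ be measurable and nonincreasing along rays. Let $\mu_\theta$ be the Stieltjes measure of $t\mapsto-\alpha(t\theta)$ on $(0,\infty)$. For $x\in\mathbb R^d$, put $Y=x+\xi$ and
$$I=\int_{|\theta|=1}\int_0^\infty t^d\varphi(t\theta-x)\,\mu_\theta(dt)\,d\theta\ \ge0 .$$
Then
$$\mathbf E\big[\alpha(Y)(|Y|^2-|x|^2)\big]\le2d-2I.\tag{4.3}$$
Write $y^\pm=y\pm Ky/|y|$. If $|x|\ge R/2$, then also
$$I\ge|x|e^{-K^2}\,\mathbf E\big[\alpha(Y^-)-\alpha(Y^+);\ |\xi|\le2\sqrt d,\ |\xi\cdot Y|\le3|Y|\big].\tag{4.4}$$

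*Proof.* At $y=t\theta$ we have
$$\partial_t\big(t^d\varphi(t\theta-x)\big)=t^{d-1}\varphi(y-x)\big(d-y\cdot(y-x)\big).$$
Integration by parts along rays gives $I=\mathbf E[\alpha(Y)(d-Y\cdot\xi)]$. Since $|Y|^2-|x|^2\le2Y\cdot\xi$, (4.3) follows.

For (4.4), let $y=s\theta$ satisfy the two restrictions. Then $\alpha(y^-)-\alpha(y^+)\le\mu_\theta([s-K,s+K])$. For $|t-s|\le K$,
$$s^{d-1}\varphi(s\theta-x)\le\frac2{|x|}e^{3K+K^2/2}\,t^d\varphi(t\theta-x).$$
By Fubini's theorem, the expectation in (4.4) is at most $4Ke^{3K+K^2/2}I/|x|\le e^{K^2}I/|x|$. $\square$

To obtain a drift we therefore need $\alpha_n$ to drop between $Y^-$ and $Y^+$. The last two states can create such a drop, unless older points hide it. The next lemma shows that no configuration of older points can hide it at every radius.

Fix a nonempty finite set and a unit vector $\theta$. Let $\nu(t)$ be the point of the set nearest to $t\theta$, and put $D(t)=|t\theta-\nu(t)|^2$. Call $t\ge R/2$ *blocked* if it is of one of these types:

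- type $+$: $D(t+K)\le25d$ and $|\nu(t+K)|<t+1$;
- type $-$: $D(t-K)\le25d$ and $|\nu(t-K)|>t$.

**Lemma 4.3.** In every interval of length $L$ in $[R/2,\infty)$, the unblocked points have Lebesgue measure at least $1$.

*Proof.* It suffices to show that $t_0,t_0+1,\dots,t_0+L-1$ cannot all be blocked. Suppose they are. If $t$ has type $+$, then (4.2) gives $|\nu(t+1-K)|<t+1$, so $t+1$ does not have type $-$. The list thus consists of a run of type $-$ followed by a run of type $+$, either of which may be empty.

If $t$ has type $+$ and $z=\nu(t+K)$, then $\theta\cdot z<t+1$, and
$$D(t+K-1)\le D(t+K)-2(t+K-\theta\cdot z)+1\le D(t+K)-K .$$
If $t$ has type $-$ and $z=\nu(t-K)$, then $\theta\cdot z\ge\sqrt{t^2-25d}\ge t-1$, and
$$D(t-K+1)\le D(t-K)+2(t-K-\theta\cdot z)+1\le D(t-K)-K .$$
Along either run, $D$ starts from a value at most $25d$ and cannot become negative. So each run has length at most $25d/K$. This contradicts $L>50d/K$. $\square$

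Let $I_n$ be the quantity $I$ for $\alpha=\alpha_n$ and $x=X_n$.

**Lemma 4.4.** On $\{|X_n|\ge R\}$, we have $\mathbf E(I_{n+k+1}\mid\mathcal G_n)\ge|X_n|R^{-1}e^{-Cd^{5/6}}$.

*Proof.* Condition on $\mathcal G_n$, and write $x=X_n$ and $u=x/|x|$. Denote the next $k+2$ proposal increments by $\xi_1,\dots,\xi_k,\zeta,\eta$. Set
$$w_i=x+\xi_1+\dots+\xi_i\ \ (i\le k),\qquad w_{k+1}=w_k+\zeta,\qquad y=w_{k+1}+\eta .$$
Write $y=t\theta$ with $t=|y|$.

*The last two increments.* Let $A$ be the event
$$u\cdot\zeta\in[-7,-6],\quad u\cdot\eta\in[1,2],\quad|\zeta|,|\eta|\le2\sqrt d,\quad\big||\zeta|^2+2\zeta\cdot\eta\big|\le K .$$
Let $\zeta',\eta'$ be the components orthogonal to $u$. Given the first two conditions, the others hold as soon as:

- $|\zeta'|\le\sqrt d$;
- the coordinate of $\eta'$ along $\zeta'$ lies in $[-|\zeta'|/2,\,-|\zeta'|/2+d^{-1/2}]$;
- the rest of $\eta'$ has norm at most $\sqrt d$.

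Therefore
$$Prob(A)\ge\frac c{\sqrt d}\,\mathbf E\big[e^{-|\zeta'|^2/8};|\zeta'|^2\le d\big]=\frac c{\sqrt d}\Big(\frac45\Big)^{\frac{d-1}2}Prob\big(\tfrac45|\zeta'|^2\le d\big)\ge\frac c{R\sqrt d}.$$

*The first $k$ increments.* Fix $(\zeta,\eta)$ in $A$. Let $E$ be the event that:

1. $|\xi_i|\le2\sqrt d$ for all $i\le k$;
2. $|y-w_i|>|y-w_k|+2K$ for $1\le i<k$;
3. $t\ge R/2$, and $t$ is unblocked for the set $\mathcal S_n$ and the direction $\theta$.

Put $v=\zeta+\eta=y-w_k$, so that $|v|\le4\sqrt d$. For $i<k$ we have $y-w_i=v+\sqrt{k-i}\,g$ with $g$ standard Gaussian. If $|g|^2\ge d/2$ and $v\cdot g\ge-d/8$, then $|y-w_i|^2\ge|v|^2+d/4$, and so $|y-w_i|\ge|v|+\sqrt d/40$. Hence conditions 1 and 2 fail with probability at most $e^{-cd}$.

Given $\theta$, the radius $t$ has density proportional to $t^{d-1}e^{-(t-m)^2/(2k)}$, where $m=\theta\cdot(x+v)$. With probability at least $1/2$ we have $m\ge R/2$. In that case the bound $t^{d-1}\le m^{d-1}e^{(d-1)(t-m)/m}$ shows that the normalising integral is at most $2m^{d-1}\sqrt{2\pi k}$. The density is then at least $ck^{-1/2}e^{-L^2/(2k)}$ on $[m,m+L]$. Lemma 4.3 gives
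$$Prob(E\mid\zeta,\eta)\ge ck^{-1/2}e^{-L^2/(2k)}-e^{-cd}\ge e^{-Cd^{5/6}} .$$

*The drop.* Require in addition that the next $k+1$ uniform variables are below $e^{-4G\sqrt d}$. This independent event has probability at least $e^{-Cd^{5/6}}$. On its intersection with $A\cap E$, (4.1) shows that $w_1,\dots,w_{k+1}$ are accepted. The next candidate is then $y$.

All these points lie within distance $d$ of $x$. So $|\theta-u|\le2d/R$, and their norms equal their $u$-coordinates up to $O(d^2/R)$. Consequently,
$$t-3\le|w_{k+1}|\le t,\qquad|w_k|\ge t+1,\qquad\theta\cdot\zeta\le-5,\qquad|\theta\cdot\eta|\le3 .$$
Moreover,
$$|y^\pm-w_k|^2-|y^\pm-w_{k+1}|^2=|\zeta|^2+2\zeta\cdot\eta\pm2K\,\theta\cdot\zeta .$$
With condition 2, this shows that the new point nearest to $y^+$ is $w_k$ and the new point nearest to $y^-$ is $w_{k+1}$. Both distances are at most $5\sqrt d$.

An old point may be nearer still, but $t$ is unblocked. In either case the nearest evaluated point to $y^+$ has norm at least $t+1$, and the nearest to $y^-$ has norm at most $t$. Hence
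$$\alpha_{n+k+1}(y^-)-\alpha_{n+k+1}(y^+)\ge e^{U(|w_{k+1}|)}\big(e^{-U(t)}-e^{-U(t+1)}\big)\ge e^{-3G}(1-e^{-1/G}).$$
Apply (4.4) at time $n+k+1$. Its integrand is nonnegative, so we may keep only the event just constructed, on which $|X_{n+k+1}|\ge|x|/2$. $\square$

**Proposition 4.5.** There is $\rho$ with $R\le\rho\le Re^{Cd^{5/6}}$ such that, for $|x_0|\le R$,
$$\sup_n\mathbf E\,e^{|X_n|/\rho}\le6\rho^2 .$$

*Proof.* Take $\rho=2d^2Re^{Cd^{5/6}}$ with the constant of Lemma 4.4. Put $\Delta=|X_{n+k+2}|-|X_n|$, so that $2|X_n|\Delta\le|X_{n+k+2}|^2-|X_n|^2$. On $\{|X_n|\ge\rho\}$, (4.3) and Lemma 4.4 give
$$\mathbf E(\Delta\mid\mathcal G_n)\le\frac{d(k+2)}{\rho}-\frac{2d^2}\rho\le-\frac{d^2}\rho .$$
Now $|\Delta|$ is at most the sum of the lengths of $k+2$ Gaussian increments. So $\mathbf E(\Delta^2e^{|\Delta|/\rho}\mid\mathcal G_n)\le Ck^2d\le d^2$. Taylor's formula yields $\mathbf E(e^{\Delta/\rho}\mid\mathcal G_n)\le1-\rho^{-2}$ on $\{|X_n|\ge\rho\}$.

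From any history, at most $k+2$ steps multiply $e^{|X_n|/\rho}$ by at most $2$ in expectation. Thus $V_n=\mathbf Ee^{|X_n|/\rho}$ satisfies $V_n\le2e$ for $n<k+2$, and $V_{n+k+2}\le(1-\rho^{-2})V_n+2e$ for all $n$. $\square$

### 4.2 Comparison with Metropolis-Hastings

Let $P$ be the MH kernel with the same proposal and the true target. We use two published results.

- **Bobkov [11].** A log-concave density $p$ satisfies $p^+(A)\ge\psi\min\{p(A),1-p(A)\}$ for all Borel sets $A$. Here $p^+$ is the boundary measure, $\psi=c_0(\int|x|^2p)^{-1/2}$, and $c_0>0$ is absolute.
- **Andrieu, Lee, Power and Wang [7, Corollary 16 and Lemma 5].** Suppose that a positive density $p$ satisfies this inequality. Let a $p$-reversible kernel have transition laws within total variation distance $1-\kappa$ from any two points at distance at most $1$. Then its right spectral gap is at least $\frac1{32}\kappa^2\min(1,\psi/2)^2$. (Their Lemma 5 is the Cheeger inequality of Lawler and Sokal.)

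**Lemma 4.6.** For all $x$,
$$\int|y|^2P(x,dy)-|x|^2\le Cd-c|x|.\tag{4.5}$$
For every measurable $f:\mathbb R^d\to[0,1]$ there is a function $g$ with
$$g-Pg=f-\int fp,\qquad|g(x)|\le e^{C\sqrt d}(1+|x|).\tag{4.6}$$

*Proof.* For the MH acceptance function $\alpha$, the quantity in Lemma 4.2 is
$$I=\mathbf E\big[|Y|U'(|Y|)\alpha(Y);\,|Y|>|x|\big].$$
If $|x|\ge Gd$, then $|x|<|Y|\le|x|+2$ with probability at least $c$, so $I\ge c|x|$. Now (4.3) gives (4.5) for all $x$.

We have $e^{-G|x|}\le e^{-U(|x|)}\le e^{d-|x|/G}$. Hence $\int e^{|x|/(2G)}p\le(2eG^2)^d$, and
$$\int|x|^2p\le Cd^2,\qquad\log\frac1{p(x)}\le G|x|+Cd\log d.\tag{4.7}$$

The lazy kernel $\tilde P=(\mathrm{Id}+P)/2$ has nonnegative spectrum and satisfies $\tilde P(x,dy)\ge\frac12\varphi(y-x)e^{-G|y-x|}dy$. Two standard Gaussian laws with centres at distance at most $1$ overlap in mass more than $0.6$. So we may take $\kappa=\frac14e^{-G(2\sqrt d+1)}$. By the cited results, some $\gamma=e^{-C\sqrt d}$ bounds from below both the spectral gap of $\tilde P$ and its probability of moving.

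Just after its first move from $x$, the lazy chain has density at most $1/(\gamma p(x))$ with respect to $p$. Splitting according to whether this move occurs by time $\lfloor m/2\rfloor$, we get
$$\|\tilde P^m(x,\cdot)-p\|\le\min\Big\{1,\ (1-\gamma)^{\lfloor m/2\rfloor}\big(1+(\gamma p(x))^{-1/2}\big)\Big\}.$$
By (4.7), the sum over $m$ is at most $e^{C\sqrt d}(1+|x|)$. Take $g=\frac12\sum_{m\ge0}\tilde P^m(f-\int fp)$. $\square$

The remaining idea is a count. Whenever MTMC decides using a distant neighbour, it has a chance to evaluate $p$ at an isolated point, and a ball of radius about $\rho$ has room for only so many of these. Such counts are familiar from nearest neighbour estimation [10]. We combine this one with the Poisson equation (4.6), as is done for adaptive MCMC in [9].

**Theorem 4.7.** Let $(p,h)$ be $G$-radial and $|x_0|\le Rh$. Then
$$\operatorname{err}(N)\le e^{-\sqrt d}\qquad\text{for all }N\ge(5/4)^{d^2/2}e^{Cd^{11/6}}.$$
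Moreover,
$$\log N^*=\frac{d^2}2\log\frac54+O(d^{11/6}).$$

*Proof.* Let $\epsilon_n$ be the absolute difference between the MTMC and MH acceptance probabilities of $Y_{n+1}$. Since $U$ is $G$-Lipschitz,
$$\epsilon_n\le\min\{1,\,G\operatorname{dist}(Y_{n+1},\mathcal S_n)\}.$$
Put $\delta=e^{-d^{2/3}}$ and
$$\bar e=\frac1N\sum_{n<N}\mathbf E\big[\epsilon_n(1+|X_n|)(1+|\xi_{n+1}|)^2\big],\qquad\bar m=\frac1N\sum_{n<N}\mathbf E|X_n| .$$
We bound $\bar e$ by considering three events.

1. *$\operatorname{dist}(Y_{n+1},\mathcal S_n)\le\delta$.* This contributes at most $4Gd\delta(1+\bar m)$.

2. *$|X_n|>d\rho$ or $|\xi_{n+1}|>2\sqrt d$.* By Proposition 4.5, (2.1) and the Cauchy-Schwarz inequality, this contributes at most $Cd^2(\rho^3e^{-d}+\rho e^{-d/4})\le e^{-d/10}$.

3. *The remaining event $F_n$.* On $F_n$ the candidate is accepted with probability at least $e^{-4G\sqrt d}$. The candidates accepted on these events are $\delta$-separated and lie in a ball of radius $2d\rho$. Comparing volumes,
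$$\sum_{n\ge0}Prob(F_n)\le e^{4G\sqrt d}(5d\rho/\delta)^d\le R^de^{Cd^{11/6}}.$$
The integrand is at most $Cd^2\rho$ on $F_n$. If the constant in the theorem is large enough, the contribution is at most $e^{-d/10}$.

Thus $\bar e\le4Gd\delta(1+\bar m)+2e^{-d/10}$. Summing (4.5) along the MTMC chain, with the error caused by $\epsilon_n$, gives
$$0\le\mathbf E|X_N|^2\le R^2+N(Cd-c\bar m+\bar e).$$
These two inequalities imply $\bar m\le Cd$, and then $\bar e\le Cd^2\delta$.

With $g$ as in (4.6), write
$$\begin{aligned}f(X_n)-\int fp={}&\big[g(X_n)-g(X_{n+1})\big]+\big[g(X_{n+1})-\mathbf E(g(X_{n+1})\mid\mathcal G_n)\big]\\&+\big[\mathbf E(g(X_{n+1})\mid\mathcal G_n)-Pg(X_n)\big].\end{aligned}$$
The first bracket telescopes and the second is a martingale difference. Proposition 4.5 gives $\sup_n\mathbf Eg(X_n)^2\le e^{Cd}$. The average over $n<N$ of the third bracket has $L^1$ norm at most $2e^{C\sqrt d}\bar e$. Therefore
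$$\operatorname{err}(N)\le e^{Cd}N^{-1/2}+Cd^2e^{C\sqrt d-d^{2/3}}\le e^{-\sqrt d}.$$

Finally, by (4.7) the ball of radius $d^2$ about the origin has mass at least $1-C/d^2$. Corollary 3.4 with $r=d^2$ gives $N^*\ge(5/4)^{d^2/2}e^{-13d\log^2d}$. $\square$

## 5 Discussion

Theorem 3.3 limits any quantitative version of the convergence results in [1] for the nearest neighbour example with Gaussian steps, and Theorem 4.7 shows that the limit is attained. On $G$-radial targets, the time is governed by the volume of a ball of radius about $(5/4)^{d/2}h$. The target itself occupies a ball of radius only $O(dh)$.

The lower bound uses one property of the acceptance function: it equals $1$ on the Voronoi cell of the current state. Improving the approximation outside that cell therefore cannot help. A remedy has to change the decision inside the cell, change the proposal, or evaluate $p$ at points that the chain does not visit.

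Some questions remain. The upper bound concerns ergodic averages rather than the law of a single $X_n$. Its proof also needs a bounded slope, so for the unmodified Gaussian we have proved only the lower bound. Proposals that mix very different step sizes are not covered. Both theorems are asymptotic, and we have not tried to make the threshold for $d$ small.

## References

[1] H. Ying, K. Mao and K. Mosegaard. Moving Target Monte Carlo. arXiv:2003.04873, 2020.

[2] F. Llorente, L. Martino, J. Read and D. Delgado. A survey of Monte Carlo methods for noisy and costly densities with application to reinforcement learning and ABC. arXiv:2108.00490.

[3] P. R. Conrad, Y. M. Marzouk, N. S. Pillai and A. Smith. Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. *J. Amer. Statist. Assoc.* 111, 2016.

[4] A. D. Davis, Y. Marzouk, A. Smith and N. Pillai. Rate-optimal refinement strategies for local approximation MCMC. *Stat. Comput.* 32, 2022. arXiv:2006.00032.

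[5] A. Brown and J. S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

[6] A. S. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. arXiv:2209.02001.

[7] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34, 2024. Numbering as in arXiv:2211.08959.

[8] D. Elboim and A. Sly. Infinite cycles in the interchange process in five dimensions. arXiv:2211.17023.

[9] C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* 16:1462–1505, 2006.

[10] S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inform. Theory* 41, 1995.

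[11] S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27:1903–1921, 1999.
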